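# Recognizing Likely Words of Patterns Is Hard under Learning Parity with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership in pattern languages is NP-complete, but one may hope that it is easy for the words a pattern is likely to generate. We show that it is not, assuming that learning parity with noise (LPN) at noise rate 1/3 is hard for polynomial-size circuits. Over an alphabet of at least two letters, let the variables be substituted independently according to any fixed distribution that has finite mean length and gives positive probability to all words of two different lengths. We construct patterns, with a bounded number of occurrences per variable, whose generated words are computationally indistinguishable from non-members. An efficient test that never accepts a non-member therefore accepts a generated word of these patterns only with negligible probability, and substituting into them is a one-way function. The main tool is unconditional: a pattern that reveals two words while concealing their order, up to an arbitrarily small error.

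## 1 Introduction

A pattern, in the sense of Angluin [3], is a string of constants and variables. Its language consists of the words obtained by substituting words for the variables. Deciding membership in this language is NP-complete, with or without empty substitutions [3, 14]. This affects every learner that checks hypotheses against data, and every user who wants to apply a pattern once it has been learned. Two remedies have been proposed:

(a) restricting the structure of the patterns or the length of the words,

(b) restricting attention to words that are likely to be generated.

The first is well understood, see the survey [17]. Membership is tractable for patterns of bounded treewidth [19] and for words of bounded length [11]. It remains NP-complete for erasing patterns with two occurrences per variable [8], and for many relations between variables other than equality [13].

The second was put forward by Geilke and Zilles [11]. They draw substitutions at random, as had been done in earlier work on learning [15, 20], in the expectation that realistic instances are easier than worst-case ones. Their membership test [11, Observation 22] never accepts a non-member, and it accepts every word of probability at least $\pi$ with high confidence. However, it generates about $1/\pi$ words, and with many variables a typical word can have exponentially small probability.

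Is there an efficient test that never accepts a non-member and accepts most generated words? To our knowledge, this has not been answered. The NP-hardness proofs use substitutions that encode solutions to a hard problem. Schapire's hardness result for learning [21] concerns arbitrary distributions of examples. The one-way functions based on word rewriting in [16] simulate computations. A random substitution does none of this: it merely copies independent words into prescribed places.

This paper answers the question negatively under the LPN assumption. Call a distribution on words *flexible* if it has finite mean length and gives positive probability to all words of two different lengths. Our results are the following.

(1) Under LPN, for every flexible distribution there are patterns whose generated words cannot be efficiently distinguished from non-members. Each variable occurs at most $k$ times, where $k$ depends only on the distribution. This rules out efficient recognition, parsing, and one-sided learning with efficiently evaluable hypotheses.

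(2) Under LPN, this gives a dichotomy for distributions of finite mean length whose support is determined by word length. Likely words are efficiently recognizable if and only if just one length is possible.

(3) Under LPN, recognition is hard even for the $(k,\pi)$-good relational patterns whose learnability is the main result of [11], for a suitable $k$. The factor $1/\pi$ in the test above cannot be replaced by a polynomial in $\log(1/\pi)$.

(4) Unconditionally, for every flexible distribution, patterns can represent nested *unordered* pairs of words from any fixed finite set. Up to an arbitrarily small error, the generated word determines the pairs and carries no information about their order.

Result (4) is the main new idea. We combine it with ideas from coding theory and cryptography, which are credited where they are used.

## 2 Pattern languages and likely words

Let $\Sigma$ be a finite alphabet containing distinct letters $a$ and $b$. The empty word is $\epsilon$. A *substitution* $\theta$ maps variables to $\Sigma^*$ and extends to patterns as a morphism fixing $\Sigma$. We write $L(p)$ for the set of all words $\theta(p)$. This erasing language contains the non-erasing language and every typed language of $p$, so our non-members are non-members of all of them.

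**Definition 1** *Let $\mu$ be a probability distribution on $\Sigma^*$. For a pattern $p$, let $p[\mu]$ be the distribution of $\theta(p)$ when the words $\theta(x)$, one for each distinct variable $x$, are drawn independently from $\mu$. We call $\mu$* flexible *if $\sum_u\mu(u)|u|<\infty$ and there are $0\le\ell<\ell'$ such that $\mu(u)>0$ for all $u\in\Sigma^\ell\cup\Sigma^{\ell'}$.*

Every distribution of finite mean length with support $\Sigma^*$ or $\Sigma^+$ is flexible. So is the uniform distribution on $\Sigma\cup\{\epsilon\}$. The letters of a word need not be independent, and $\mu$ need not be computable.

Our instances are indexed by a size parameter $m$. An algorithm is *efficient* if it runs in polynomial time; it may use randomness and advice of size polynomial in $m$. A quantity is *negligible* if it is $m^{-\omega(1)}$.

**Definition 2** *A* sound test *is an algorithm that receives a pattern $p$ and a word $w$, and never accepts when $w\notin L(p)$.*

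Some assumption is needed to rule out such tests, since they exist if P = NP. We use decisional LPN with linearly many samples, in its usual syndrome form, cf. [4, 5, 9]. All linear algebra is over $\mathbb F_2$.

**Assumption 3 (LPN)** *For every constant $0<c<1$ the following holds. Let $H$ be a uniform $\lfloor cn\rfloor\times n$ matrix, let $\xi$ have $n$ independent entries that equal 1 with probability $1/3$, and let $y$ be a uniform vector. Then polynomial-size circuits distinguish $(H,H\xi)$ from $(H,y)$ only with advantage $n^{-\omega(1)}$.*

Since noise can be added, this follows from the same assumption for any smaller noise rate.

A product of distributions on words denotes the concatenation of independent draws, and a word is identified with its point mass. For instance, $\mu^2u\mu$ consists of two random words, the word $u$, and a third random word.

We write $\Delta$ for total variation distance, and put
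$$\chi^2(P\|Q)=\sum\frac{(P-Q)^2}{Q},\qquad \mathrm{Hel}^2(P,Q)=\sum\big(\sqrt P-\sqrt Q\big)^2 .$$
None of these increases when a map is applied to both distributions. Moreover, $\Delta^2\le\chi^2$, $\Delta\le\mathrm{Hel}$, and $\mathrm{Hel}^2$ is subadditive over independent coordinates. We use two further standard facts.

- *Bounded differences* [18]. Suppose a function of $n$ independent variables changes by $O(1)$ when one variable changes. Then its variance is $O(n)$, and it deviates from its mean by $\Omega(n)$ with probability $2^{-\Omega(n)}$.
- *Leftover hashing* [12]. Let $x$ be uniform on at least $2^{M+t}$ vectors, and let $H$ be an independent uniform matrix with $M$ rows. Then $(H,Hx)$ is within distance $2^{-t/2}$ of uniform.

## 3 The membership problem for likely words

The following is the main result of this paper.

**Theorem 4** *Assume LPN, and let $\mu$ be flexible. There are a constant $k$ and random triples $(p_m,w_m,w'_m)$, for all large $m$, such that*

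1. *$p_m$ is a pattern with $m\le|p_m|\le m^{O(1)}$ in which every variable occurs at most $k$ times,*
2. *given $p_m$, the word $w_m$ has distribution $p_m[\mu]$,*
3. *$w'_m\notin L(p_m)$, and*
4. *every efficient algorithm distinguishes $(p_m,w_m)$ from $(p_m,w'_m)$ with only negligible advantage.*

The proof occupies Sections 4–6. We first draw some consequences.

**Corollary 5** *Assume LPN, let $\mu$ be flexible, and let $p_m,w_m$ be as in Theorem 4.*

1. *Every efficient sound test accepts $(p_m,w_m)$ with negligible probability.*
2. *Every efficient algorithm, given $(p_m,w_m)$, finds a substitution $\theta$ with $\theta(p_m)=w_m$ with negligible probability.*
3. *Fix any hypothesis space with polynomial-time membership. No efficient learner, given $p_m$ and $m^{O(1)}$ independent examples from $p_m[\mu]$, returns with probability at least $3/4$ a hypothesis whose language is contained in $L(p_m)$ and has probability at least $1/2$ under $p_m[\mu]$.*

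*Proof.* A sound test never accepts $(p_m,w'_m)$, which gives the first statement. Searching for $\theta$ and verifying it is a sound test, which gives the second.

For the third, run the learner and evaluate its hypothesis on the word in question. This accepts $w_m$ with probability at least $3/8$ and $w'_m$ with probability at most $1/4$. The examples can be computed from $p_m$ and a list of independent draws from $\mu$. By Markov's inequality and averaging, some list of polynomial total length retains a constant advantage. Using it as advice contradicts Theorem 4. □

**Corollary 6** *Assume LPN. Let $\mu$ have finite mean length and support $\bigcup_{\ell\in S}\Sigma^\ell$. If $|S|=1$, an efficient sound test accepts every word in the support of $p[\mu]$, for every $p$. If $|S|\ge2$, no efficient sound test accepts a word from $p[\mu]$ with probability $|p|^{-O(1)}$ for every $p$.*

*Proof.* If $|S|=1$, the position of every variable is known, so the substitution can be read off and verified. Otherwise $\mu$ is flexible. □

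Geilke and Zilles express repetitions by equality relations between distinct variables, and they condition independent draws on these relations [11, Definition 15]. In general this conditioning changes the distribution of a repeated variable. For a uniform distribution on a finite type it does not, so there Theorem 4 transfers directly.

**Corollary 7** *Assume LPN. Let $\ell\ge1$ and give the type $t=\Sigma^{\le\ell}$ the uniform distribution. For some $k$, Theorem 4 holds for $(k,1/2)$-good probabilistic relational patterns [11, Definition 18] that use only $t$ and equality relations. For these patterns, no sound test running in time polynomial in $|p|$, $|w|$ and $\log(1/\pi)$ accepts every word of probability at least $\pi$ with probability at least $1/2$.*

*Proof.* Rename the occurrences of each repeated variable of $p_m$ apart and join them by one equality relation. Each variable is then in at most one relation besides its type, of arity at most $k$, whose entries are all empty or all non-empty. The word $\epsilon$ has probability at most $1/3$. So the pattern is $(k,1/2)$-good. Its word distribution is unchanged, and its language is contained in $L(p_m)$. For the last statement, take $\pi=|t|^{-|p_m|}$, which bounds the probability of every generated word from below. □

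## 4 Patterns that conceal an order

From now on, $\mu$ is a fixed flexible distribution. Nothing in this section or the next depends on LPN.

*Shapes* are defined inductively. The leaf $\square$ is a shape. If $S$ and $S'$ are shapes, so are the ordered pair $(S,S')$ and the unordered pair $\{S,S\}$. A *filling* assigns a word to each leaf. Its *value* is the resulting nested object, in which unordered pairs are read as multisets.

A *template* for $S$ is a pattern $G$ with one *slot variable* for each leaf. Its other variables are *noise variables*. For a filling $z$, let $G[z]$ be the distribution of the word obtained by putting $z$ into the slots and drawing the noise variables independently from $\mu$. A word $w$ *certifies* a value $\tau$ if every substitution $\theta$ with $\theta(G)=w$ puts a filling of value $\tau$ into the slots.

**Definition 8** *Let $F\subseteq\Sigma^*$ be finite and $0<\eta<1$. A template $G$ is* $(F,\eta)$-sealed *if, for every value $\tau$ of a filling with words from $F$, there is a measure $D_\tau$ of mass at least $1-\eta$ such that*

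1. *$D_\tau$ is supported on finitely many words, each of which certifies $\tau$, and*
2. *$D_\tau\le G[z]$ pointwise for every filling $z$ of value $\tau$.*

Thus, except with probability $\eta$, the generated word determines the value of the filling and reveals nothing else about it.

**Theorem 9** *For every flexible $\mu$, every finite $F$ and every $0<\eta<1$, every shape has an $(F,\eta)$-sealed template.*

The essential case is $\{\square,\square\}$. The sequences $u,v,u,v,\ldots$ and $v,u,v,u,\ldots$ can be told apart only by reference to their ends. We conceal the ends by inserting more and more noise between the entries, until the entries are lost in it. The difficulty is that every increase in the amount of noise is itself a point of reference. Three lemmas deal with this. The first says that the number of factors in a long product cannot be counted.

**Lemma 10** *Let $\beta$ be a distribution on $\Sigma^*$ such that the supports of $\beta^j$ and $\beta^{j+1}$ intersect for some $j\ge1$. There is a constant $C$ such that, for all large $n$, there are distributions $f,g$ with*
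$$\Delta(f,\beta^n),\ \Delta(g,\beta^{n+1})\le n^{-3}\qquad\text{and}\qquad\chi^2(f\|g),\ \chi^2(g\|f)\le C/n .$$
*In particular, $\Delta(\beta^n,\beta^{n+1})\to0$.*

*Proof.* Choose a $j$-tuple $s$ and a $(j+1)$-tuple $t$ of words that have the same concatenation and positive probabilities $q_s,q_t$ under independent draws from $\beta$. Let $P$ be the distribution of a sequence of $n+1$ independent draws.

Draw a sequence of $n$ words, choose uniformly an occurrence of $s$ as a consecutive block, and replace it by $t$. Abort if there is none, which has probability $2^{-\Omega(n)}$. The replacement preserves the concatenation. With respect to $P$, the output has density
$$\rho(y)=\frac{q_s}{q_t}\sum_{i:\ t\text{ occurs in }y\text{ at }i}\frac1{A_i},$$
where $A_i\ge1$ counts the occurrences of $s$ after the replacement at $i$ has been undone. In particular, $\rho=O(n)$.

Let $A$ and $B$ count the occurrences of $s$ and $t$ in $y$. Then $|A_i-A|\le2j$. Under $P$, the ratios $A/(nq_s)$ and $B/(nq_t)$ have mean $1+O(1/n)$ and variance $O(1/n)$. Both lie in $[1/2,3/2]$ on an event $E$ of probability $1-2^{-\Omega(n)}$. On $E$, for large $n$, we have $\rho\ge1/4$ and
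$$|\rho-1|=O\Big(\Big|\frac A{nq_s}-1\Big|+\Big|\frac B{nq_t}-1\Big|+\frac1n\Big).$$
Hence $\int_E(\rho-1)^2\,dP=O(1/n)$.

Restrict $\rho P$ and $P$ to $E$ and normalize. This changes each by $2^{-\Omega(n)}$. The resulting density ratio is $\rho\,(1\pm2^{-\Omega(n)})\ge1/5$, so both $\chi^2$-divergences are $O(1/n)$. Let $f$ and $g$ be the images of these two distributions under concatenation. □

Let $\ell<\ell'$ be as in Definition 1, and put $d=\ell'-\ell$ and $\nu=\mu^d$. The *size* of a word $w$ is $|w|/d$. Using factors of lengths $\ell$ and $\ell'$, one sees that

$(*)$ the support of $\nu^n$ contains every word whose size is an integer in $[n\ell,n\ell']$.

Consequently Lemma 10 applies to $\nu$, with $j=\ell'$. Moreover, every non-empty word of integer size at least $\ell^2$ lies in the support of some power of $\nu$. Such a word disappears when it is surrounded by enough noise.

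**Lemma 11** *If $j\ge1$ and $\nu^j(U)>0$, then $\Delta(\nu^nU\nu^{n'},\nu^{n+j+n'})\to0$ as $\min(n,n')\to\infty$.*

*Proof.* Fix $t$. By Lemma 10, $\nu^nU\nu^{n'}$ is within $o(1)$ of the average of $\nu^{n+ij}U\nu^{n'-ij}$ over $0\le i<t$. This average arises from
$$\nu^n(\nu^j)^t\nu^{n'-(t-1)j}=\nu^{n+j+n'}$$
by overwriting a uniformly chosen one of the $t$ middle factors with $U$. On sequences of middle factors, overwriting has density $Z/(t\,\nu^j(U))$, where $Z$ counts the factors equal to $U$. Its $\chi^2$-divergence is at most $1/(t\,\nu^j(U))$, and $t$ was arbitrary. □

Next, when the amount of noise changes at an uncertain position, the parity of that position is nearly invisible. What matters is that the following bounds are summable in $W$.

**Lemma 12** *Let $f,g$ be $\nu^W,\nu^{W+1}$, in either order. Let $Q_j$ be the distribution of a sequence of $2W$ independent words, the first $j$ drawn from $f$ and the others from $g$. Put*
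$$\mathrm{Even}=\frac1W\sum_{i=0}^{W-1}Q_{2i},\qquad\mathrm{Odd}=\frac1W\sum_{i=0}^{W-1}Q_{2i+1}.$$
*For large $W$, these distributions can each be changed by at most $2W^{-2}$ in total variation so that their squared Hellinger distance is at most $C'W^{-4/3}$. Here $C'$ depends only on $\nu$.*

*Proof.* Replace $f$ and $g$ by their approximations from Lemma 10. This changes each $Q_j$ by at most $2W\cdot W^{-3}$. All expectations below refer to the modified $Q_0$.

The densities $\Lambda_j=Q_j/Q_0$ form a martingale. For $j\le2W$ and $B=e^{2C}$,
$$\mathbb E\,\Lambda_j^2=(1+\chi^2(f\|g))^j\le B,\qquad\mathbb E\,\Lambda_j^{-1}=(1+\chi^2(g\|f))^j\le B .$$
Let $X$ and $Y$ be the densities of the modified Even and Odd. Orthogonality of martingale increments gives
$$\mathbb E(X-Y)^2=W^{-2}\sum_{i<W}\mathbb E(\Lambda_{2i+1}-\Lambda_{2i})^2\le BW^{-2}.$$
Convexity gives $\mathbb E X^{-1}\le B$, so $\Pr[X+Y<t]\le Bt$ for every $t>0$.

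If $X+Y\ge t$, then $(\sqrt X-\sqrt Y)^2\le(X-Y)^2/t$. Otherwise $(\sqrt X-\sqrt Y)^2\le t$. Hence $\mathrm{Hel}^2\le B/(W^2t)+Bt^2$. Take $t=W^{-2/3}$. □

**Lemma 13** *For all finite $F$ and $0<\eta<1$, the shape $\{\square,\square\}$ has an $(F,\eta)$-sealed template.*

*Proof.* Call an error *small* if it is at most $\eta/10$. We choose parameters $K,R,R',n_0,n_1$ in this order, each large in terms of the earlier ones.

Take a two-sided sequence $(u_i)_{i\in\mathbb Z}$ of independent words from $\mu$. In its concatenation, let $Z_-$ and $Z_+$ count the consecutive letters $a$ immediately to the left and right of $u_0$. Both are finite almost surely. Since $\mu$ has finite mean length, dominated convergence gives
$$\varphi(K):=\mathbb E\big[\,|u_0|\cdot\mathbf 1\{Z_-+|u_0|+Z_+\ge K\}\big]\to0 .$$
Choose a multiple $K$ of $d$ with $K\ge d\ell^2$ and $K>d(|u|+4)$ for all $u\in F$, and put $r=20K$. Take $K$ so large that Lemma 12 applies to all $W\ge r$ and that both
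$$84\,d\,\varphi(K)\qquad\text{and}\qquad8\sum_{W\ge r}W^{-2}+\Big(2C'\sum_{W\ge r}W^{-4/3}\Big)^{1/2}\tag{1}$$
are small.

*The template.* The *item* of a word $u$ is
$$I(u)=b^da^Kb^d\;u^d\;b^da^{2K}b^d .$$
For $u\in F$, its size is an integer between $\ell^2$ and $4K$. With slot variables $x$ and $y$, put
$$G=Y_0\,I(x)\,Y_1\,I(y)\,Y_2\,I(x)\cdots Y_{T-1}\,I(y)\,Y_T .$$
The *gap* $Y_j$ consists of $dW_j$ fresh noise variables, so it has distribution $\nu^{W_j}$. We call $W_j$ its *width*.

The outer widths are $W_0=W_T=R'$. The sequence $W_1,\ldots,W_{T-1}$ consists of constant stretches, called *plateaus*, of widths
$$R,\ R-1,\ \ldots,\ r+1,\ r,\ r+1,\ \ldots,\ R-1,\ R .$$
The middle plateau has an odd number $n_1\ge n_0$ of gaps, and every other plateau has $n_0$ gaps. Thus the number $T$ of items is even. Fix $u,v\in F$, and put $U=I(u)$ and $V=I(v)$.

*Plateaus cannot be measured.* We claim that Lemma 10 applies to $\beta=U\nu^WV\nu^W$ for every $W\ge r$. Divide words into cells of size $4K$, so that an item fits into one cell.

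In a word from a power of $\beta$, consider the distance from the start of an item to the start of the next item, or to the end of the word. By $(*)$, this can be any integer size in $[W\ell+4K,\,W\ell']$, with arbitrary letters in the gap. This interval is at least four cells long. So, for some $i\ge1$, distances of $2i$, $2i+1$ and $2i+2$ cells are all possible. Consider two layouts:

- $2i+2$ items, with one distance equal to $2i$ and all others equal to $2i+2$;
- $2i+4$ items, with the first and last distances equal to $2i+1$ and all others equal to $2i$.

Both occupy $4i^2+8i+2$ cells, and both begin with $U$ in cell 0. The remaining items lie in even cells in the first layout and in odd cells in the second. A single word can therefore carry both layouts. It lies in the supports of $\beta^{i+1}$ and $\beta^{i+2}$, as claimed.

*The order is concealed.* The distribution $G[u,v]$ begins with $\nu^{R'}U\nu^R$, and $G[v,u]$ ends with $\nu^RU\nu^{R'}$. Choose $R>r$ large by Lemma 11, and then $R'\ge R$ large by Lemma 10. Both factors can then be replaced by $\nu^{R'}$ with small error.

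After this replacement, both distributions have the items $V,U,\ldots,V$ and the same outer gaps. Their inner widths are $(W_2,\ldots,W_{T-1})$ and $(W_1,\ldots,W_{T-2})$. The only difference is that each boundary between plateaus comes one gap later in the second distribution.

In both distributions, move each boundary between widths $W$ and $W+1$ to the right by $2i$ gaps. Here $i$ is uniform in $\{0,\ldots,W-1\}$, independently for each boundary. For every outcome, the effect on a plateau is only to change the exponent of a factor $\beta^n$ by at most $R$, where $n\ge n_0/2-2$. Only finitely many distributions $\beta$ arise. By the claim and Lemma 10, the total error is small once $n_0>2R$ is large enough, uniformly in $n_1\ge n_0$.

For each boundary, consider the $2W$ gaps that follow its unmoved position in the first distribution. These windows are disjoint, and are independent of each other and of the remaining gaps. Each window has law Even in the first distribution and Odd in the second. The remaining gaps have the same law in both. Every $W$ belongs to at most two boundaries. By Lemma 12 and subadditivity, the distance is at most the second quantity in (1). Adding the five small errors gives
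$$\Delta(G[u,v],G[v,u])\le\eta/2 .$$

*The pair is certified.* Draw $w$ from $G[u,v]$, and call its $T$ items *planted*. A *long run* is a maximal run of at least $K$ letters $a$. Each planted item contains exactly two long runs, of lengths $K$ and $2K$. All other long runs lie inside gaps; let $Z$ be their number.

Choose $n_1$ so large that $\sum_jW_j\le21KT$. In expectation, at most $\varphi(K)$ letters of any noise variable lie in long runs. Hence $\mathbb EZ\le21\,d\,\varphi(K)\,T$. By Markov's inequality and (1), $\Pr[Z\ge T/4]$ is small.

Suppose that $Z<T/4$ and $\theta(G)=w$. The $T$ items of $\theta$ are disjoint factors of $w$, each containing at least two long runs. At most $Z$ of them contain more than two, and at most $Z$ contain a long run from a gap. Every remaining item contains exactly two long runs, which are consecutive planted runs of lengths $K$ and $2K$, in this order. It therefore coincides with a planted item.

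So more than $T/2$ items of $\theta$ coincide with distinct planted items. If the multisets $\{\theta(x),\theta(y)\}$ and $\{u,v\}$ differed, at most $T/2$ could do so, because $I$ is injective. Hence $w$ certifies $\{u,v\}$.

Finally, restrict $\min(G[u,v],G[v,u])$ to the words certifying $\{u,v\}$, and then to a finite set with a small loss of mass. This is the required measure $D_{\{u,v\}}$. □

*Proof of Theorem 9.* We use induction on the shape. For a leaf, the slot variable itself is a sealed template.

For $(S,S')$, take variable-disjoint $(F,\eta/2)$-sealed templates $G$ and $G'$, and use $G\,a\,G'\,G\,b\,G'$. This is a familiar pairing from the theory of word equations. The two halves of $uavubv$ differ in exactly one position, so this word determines $u$ and $v$. Let $D_{(\tau,\tau')}$ be the image of $D_\tau\times D_{\tau'}$ under the pairing.

For $\{S,S\}$, take an $(F,\eta/3)$-sealed template $G$ for $S$. The union $F'$ of the supports of its measures is finite. By Lemma 13 there is an $(F',\eta/3)$-sealed template for $\{\square,\square\}$, with measures $D'$. Insert two variable-disjoint copies of $G$ into its two slots, using the same copy at all occurrences of a slot. Put
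$$D_{\{\tau,\tau'\}}=\sum_{u,v}D_\tau(u)\,D_{\tau'}(v)\,D'_{\{u,v\}} .$$
This measure is symmetric in $\tau,\tau'$, has finite support and mass at least $1-\eta$, and satisfies Condition 2 of Definition 8. A word in its support forces the two copies of $G$ to produce, in some order, words certifying $\tau$ and $\tau'$. This gives Condition 1. □

## 5 Fault-tolerant networks

A sealed template fails with a small constant probability. A failure may expose the filling and may also leave it unconstrained. We need systems of linear equations that tolerate both effects.

A *network* is a loopless graph of maximum degree 4 in which $N$ edges, the *terminals*, have only one end, cf. [10]. Each node $v$ is labelled with a linear space $C_v$ of bit assignments to its edges. An assignment to all edges *satisfies* $v$ if its restriction lies in $C_v$.

**Definition 14** *Let $\mathcal C\subseteq\mathbb F_2^N$ be a linear space, $\Phi$ a set of nodes, called* faulty, *and $J$ a set of terminals. The network* realizes $\mathcal C$ up to $(\Phi,J)$ *if*

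1. *every $x\in\mathcal C$ that vanishes on $J$ is the terminal part of an assignment that satisfies all nodes and vanishes on all edges at faulty nodes, and*
2. *the terminal part of every assignment that satisfies all non-faulty nodes agrees outside $J$ with an element of $\mathcal C$.*

Both conditions remain true when $J$ is enlarged. The next lemma uses the $3\times3$ layout of Shor's code [22] and the recursion known from threshold theorems for faulty and leaking circuits [1, 2].

**Lemma 15** *For $1\le M\le2N$ there is a graph with $N$ terminals and $N^{O(1)}$ nodes, a map $\Phi\mapsto J(\Phi)$, and a labelling of the graph, computable in polynomial time from any $M\times N$ matrix $H$, with the following property. Let $\zeta\le10^{-4}$, and let $\Phi$ be random with $\Pr[A\subseteq\Phi]\le\zeta^{|A|}$ for every set $A$ of nodes. Then*

1. *$\Pr[A\subseteq J(\Phi)]\le(8\zeta)^{|A|}$ for every set $A$ of terminals, and*
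2. *with probability $1-2^{-\Omega(N)}$, for all $H$ simultaneously, the network for $H$ realizes $\ker H$ up to $(\Phi,J(\Phi))$.*

*Proof.* Start with an $M\times N$ grid whose terminals are the north edges of the first row. Node $(i,j)$ imposes
$$\text{south}=\text{north},\qquad\text{east}=\text{west}+H_{ij}\cdot\text{north}.$$
Missing west and east edges are read as 0. In the last row, the first equation is omitted. This network realizes $\ker H$ up to $(\emptyset,\emptyset)$.

We *refine* a network as follows. An *equality node* requires its bits to be equal, and a *parity node* requires them to sum to 0. Replace each node $v$ by nine copies $v_{ij}$, with row $i$ and column $j$ in $\{1,2,3\}$. Replace each edge $e$ at $v$ by nine strands. Strand $(i,j)$ leaves $v_{ij}$, passes through an equality node and then a parity node, and joins strand $(i,j)$ coming from the other end of $e$.

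For each such pair $(v,e)$, join the three equality nodes of each column in a triangle, and the three parity nodes of each row in a triangle. The nodes created for $v$ form its *gadget*. There are at most 81 of them, and each has a row and a column.

If $e$ is a terminal, let the three strands of each row end in one further parity node. Join these three nodes to one equality node, whose fourth edge is the new terminal. These four nodes form the *port* of $e$.

Let $\Phi'$ be a fault set in the refined network. Let $\Phi$ consist of the old nodes whose gadgets contain at least two faults, and let $J_0$ consist of the terminals whose ports contain a fault. We claim that if the old network realizes $\mathcal C$ up to $(\Phi,J)$, then the new one realizes it up to $(\Phi',J\cup J_0)$.

*Condition 1 of Definition 14.* Let $x\in\mathcal C$ vanish on $J\cup J_0$, and let $\alpha$ be the old assignment provided for $x$. For each $v\notin\Phi$, choose a fault-free column $j_v$ of its gadget. An edge $e$ with $\alpha_e=1$ has no end in $\Phi$, so some column $j_e$ is fault-free in the gadgets at all its ends.

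For each such $e$, each end $v$ and each row $i$, put 1 on the following path. It starts at $v_{ij_v}$, follows the strand of $e$ to its parity node, crosses to column $j_e$ by a triangle edge if necessary, and leaves the gadget. Put 1 also on the equality triangle of $(v,e)$ in column $j_v$. If $e$ is a terminal, put 1 on all edges of the equality node of its port. Put 0 everywhere else. This satisfies all nodes, has terminal part $x$, and vanishes at all faults.

*Condition 2 of Definition 14.* Take a new assignment that satisfies all non-faulty nodes, and let $v\notin\Phi$. In a fault-free row of its gadget, add up the three strands of each edge $e$ where they leave the copies of $v$. By linearity, these sums form an element of $C_v$.

The equality triangles show that the sums are the same in all fault-free rows. Adding the three parity equations of such a row shows that they are also the row sums where the strands leave the gadget. Two gadgets with at most one fault each share a fault-free row. We thus obtain a well-defined bit for every old edge with an end outside $\Phi$. For a terminal outside $J_0$, its port makes this bit equal to the new terminal bit.

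Give the remaining old terminals their new bits, and the remaining old edges arbitrary bits. This assignment satisfies all nodes outside $\Phi$ and agrees with the new one on the terminals outside $J_0$. The claim follows.

Now refine the grid $\lceil\log_2N\rceil$ times. Each refinement multiplies the number of nodes by at most 85, and the graph does not depend on $H$. Propagate a fault set $\Phi$ of the final network upwards as above, and let $J(\Phi)$ be the union of the sets $J_0$ of all levels.

A node $h$ levels above the final network is faulty only if $\Phi$ contains one of certain *witness sets* of its descendants. Give a set $A$ the weight $\zeta^{|A|}$. By induction, the total weight of the witness sets of such a node is at most $\zeta_h$, where
$$\zeta_0=\zeta,\qquad\zeta_{h+1}=\tbinom{81}2\zeta_h^2,\qquad\text{so that}\qquad\zeta_h\le\zeta\,2^{1-2^h}.$$
The witness sets of all ports of one terminal have total weight at most $4\sum_h\zeta_h\le8\zeta$. Witness sets of different terminals are disjoint, so a union bound gives the first statement. Some grid node is faulty with probability at most $MN2^{1-N}$. If none is, the claim gives the second statement. □

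## 6 The hard patterns

We now prove Theorem 4. A bit will be stored in the order of two *cards*, as in den Boer's card protocols [6]. The generated word will reveal a system of linear equations on these bits, together with a non-linear condition on each of $m$ triples of bits. The way we turn this into pseudorandomness follows Applebaum, Ishai and Kushilevitz [4]: apply LPN to biased bits and hash the remaining entropy.

Use the graph of Lemma 15 with $N=3m$; the number $M$ is fixed below. Divide its terminals into $m$ triples, called *sites*. Each edge $e$ gets two cards $X_e^0,X_e^1$, each a tuple of $g$ new variables, where $g$ is a constant chosen below. Tuples are nested ordered pairs. The first entry of a card is its *face*.

We generate the substitution of these variables as follows. Draw independent tuples $c_e^0,c_e^1$ of independent words from $\mu$, draw a uniform bit $\alpha_e$, and substitute $c_e^{i+\alpha_e}$ for $X_e^i$, with superscripts read modulo 2. For every fixed $\alpha$, the variables receive independent words from $\mu$. Let $x\in\mathbb F_2^{3m}$ be the terminal part of $\alpha$.

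### 6.1 Terms for nodes and sites

A *term* is a shape whose leaves hold variables or constant words. Parities are expressed by terms modelled on the gadgets of Cai, Fürer and Immerman [7]. For distinct edges $e_1,\ldots,e_t$, put $E_1=X_{e_1}^0$, $O_1=X_{e_1}^1$, and
$$E_i=\{(E_{i-1},X_{e_i}^0),(O_{i-1},X_{e_i}^1)\},\qquad O_i=\{(E_{i-1},X_{e_i}^1),(O_{i-1},X_{e_i}^0)\}.$$
Suppose that $c_e^0\ne c_e^1$ on these edges. By induction, $E_t$ and $O_t$ have different values, and flipping any one bit exchanges these values. Given the tuples $c_e^i$, the value of $E_t$ therefore determines, and is determined by, $\alpha_{e_1}+\cdots+\alpha_{e_t}$.

The term of a node $v$ is a tuple. It lists $\{X_e^0,X_e^1\}$ for each edge $e$ at $v$, and one term $E_t$ for each equation in a fixed basis of the equations defining $C_v$.

The term of a site lists $\{X_e^0,X_e^1\}$ for its three terminals, followed by
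$$\big\{\{f_1,f_2\},\{f_3,a^{\ell'}\}\big\},\tag{2}$$
where $f_1,f_2,f_3$ are the faces of its three cards $X_e^0$.

For site $j$, let $A_j\subseteq\mathbb F_2^3$ be the set of triples that give (2) the same value as the actual triple. Let $\xi_j$ be the actual third bit, and let $A'_j$ consist of the triples in $A_j$ with third bit $\xi_j$. Given all tuples $c_e^i$ and all sets $A_j$, the actual triples are independent and uniform on these sets.

**Lemma 16** *The third bit of a uniform element of $A_j$ is either constant, or uniform, or* biased, *meaning that its two values have probabilities $1/3$ and $2/3$. In the biased case $|A_j|=3$. This case has a positive probability $q_0$ that does not depend on $g$ or $m$.*

*Proof.* If the third terminal has equal faces, the third bit is uniform. Otherwise, each value of that bit is compatible with at most one multiset $\{f_1,f_2\}$. The number of settings of the first two bits that produce a given multiset lies in $\{0,1,2\}$, $\{0,2\}$ or $\{0,4\}$, according as none, one or both of the first two terminals have equal faces. This proves the first two statements.

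With positive probability, all three terminals have the faces $a^{\ell'}$ and $b^{\ell'}$, and exactly one of $f_1,f_2,f_3$ receives $b^{\ell'}$. Then $A_j$ consists of the three triples with this property, and the third bit is biased. Only faces are involved, so $g$ and $m$ play no role. □

Let $q$ be the probability that the third bit is not constant on $A_j$. With logarithms to base 2 and the binary entropy function $h$, put
$$s=\mathbb E\log|A_j|,\qquad s'=\mathbb E\log|A'_j|,\qquad\gamma=q_0\,(1-h(1/3))>0 .$$
The difference $s-s'$ is the conditional entropy of $\xi_j$ given $A_j$, so $s-s'=q-\gamma$. Also $q>\gamma$ and $s'\ge2q_0/3>\gamma$. Put
$$M_1=\lfloor(q-\gamma/4)m\rfloor,\qquad M_2=\lfloor(s'-\gamma/4)m\rfloor,\qquad M=M_1+M_2 .$$
Then $M\le2N$ and
$$M\ge(s+\gamma/2)m-2 .\tag{3}$$
Let $H_1$ and $H_2$ be independent uniform matrices of dimensions $M_1\times m$ and $M_2\times3m$. Define $H$ by $Hx=(H_1\xi,H_2x)$, where $\xi$ is the vector of third bits of $x$. Label the network according to $H$.

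### 6.2 The pattern and its likely words

Let $\eta>0$ be a constant that is sufficiently small in terms of $\gamma$. Choose $g$ such that $\Pr[c_e^0=c_e^1]\le\eta$. Then choose a finite set $F$ containing $a^{\ell'}$ such that all $2g$ words of an edge lie in $F$ with probability at least $1-\eta$. An edge is *bad* if $c_e^0=c_e^1$ or one of its words is outside $F$.

The terms above have finitely many shapes, independently of $m$. By Theorem 9, fix an $(F,\eta)$-sealed template for each, and scale its measures to have mass exactly $1-\eta$. The *block* of a node or site is its template, with the leaves of its term in the slots and with fresh noise variables.

Let $\#$ be an independent uniform word in $\Sigma^m$. The pattern $p_m$ consists of all blocks in a fixed order, separated by copies of the constant word $\#$. Blocks have bounded length, and each variable occurs in at most two of them. This proves Statement 1 of Theorem 4.

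We generate $w_m$ from a *table* that is drawn independently of $\alpha$, $H$ and $\#$. First draw the tuples $c_e^i$. For each node and site, toss an independent coin that shows heads with probability $\eta$. Call the node or site *faulty* if its coin shows heads or one of its edges is bad.

The table has one word for each node or site, each label it might carry, and each assignment of bits to its edges. Let $G$ be the corresponding template, $z$ the filling, and $\tau$ its value.

- If one of the edges is bad, draw the word from $G[z]$.
- If no edge is bad but the coin shows heads, draw it from $(G[z]-D_\tau)/\eta$.
- Otherwise, draw it from $D_\tau/(1-\eta)$. Within this node or site, use the same draw for all assignments with the same label and value.

Given the tuples $c_e^i$, each entry has distribution $G[z]$, and entries of different nodes or sites are independent. Let $w_m$ consist of the entries selected by $H$ and $\alpha$, separated by $\#$. Given $p_m$, it has distribution $p_m[\mu]$, which is Statement 2. Each entry has bounded expected length, so the table has expected length $m^{O(1)}$.

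Let $\Phi$ be the set of faulty nodes. Call a site *spoiled* if it is faulty or contains a terminal from $J(\Phi)$. Let $J^*$ be the set of all terminals of spoiled sites. These sets are independent of $\alpha$ and $H$.

**Lemma 17** *If $\eta$ is small enough, then the following hold with probability $1-2^{-\Omega(m)}$.*

1. *For every $H$, the network realizes $\ker H$ up to $(\Phi,J^*)$.*
2. *At most $\gamma m/100$ sites are spoiled.*
3. *The quantities $\sum_j\log|A_j|$, $\sum_j\log|A'_j|$, and the number of sites with a non-constant third bit are within $\gamma m/100$ of $sm$, $s'm$ and $qm$, respectively.*

*Proof.* A node or site is faulty with probability at most $9\eta$. Faults of pairwise non-adjacent nodes are independent, and every set $A$ of nodes contains at least $|A|/5$ such nodes. So Lemma 15 applies with $\zeta=(9\eta)^{1/5}$. It gives the first statement, as well as
$$\Pr\big[\,|J(\Phi)|\ge\gamma m/200\,\big]\le2^{3m}(8\zeta)^{\gamma m/200}.$$
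Faults of sites are independent, so at least $\gamma m/200$ sites are faulty with probability at most $2^m(9\eta)^{\gamma m/200}$. For small $\eta$, both bounds are $2^{-\Omega(m)}$. The third statement concerns sums of independent bounded variables. □

### 6.3 The non-members

Let the *side information* $\sigma$ consist of the tuples $c_e^i$, the coins, the table, $\#$, the sets $A_j$, and the restriction of $x$ to $J^*$. For $y\in\mathbb F_2^M$, the following procedure computes a word $\mathrm{Sim}(\sigma,H,y)$.

1. By Gaussian elimination, find $\tilde x$ that satisfies $H\tilde x=y$ and agrees with $x$ on $J^*$. If there is none, return $\epsilon$.
2. Extend $\tilde x$ to an assignment $\tilde\alpha$ by uniform bits on the non-terminal edges. For each node, select the table entry given by $H$ and $\tilde\alpha$.
3. For each site, select the entry of its actual triple. This entry is determined by $\sigma$: for a non-faulty site it depends only on $A_j$, and for a faulty site the triple is known.
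4. Return the selected entries, separated by $\#$.

**Lemma 18** *The distributions of $(p_m,w_m)$ and $(p_m,\mathrm{Sim}(\sigma,H,Hx))$ are within distance $2^{-\Omega(m)}$.*

*Proof.* Fix $\sigma$, $H$ and $x$ such that Statement 1 of Lemma 17 holds. Step 1 succeeds, and $x+\tilde x$ lies in $\ker H$ and vanishes on $J^*$. By Definition 14, it is the terminal part of an assignment $\kappa$ that satisfies all nodes and vanishes at faulty nodes.

The map $\alpha\mapsto\alpha+\kappa$ is a bijection from the extensions of $x$ to the extensions of $\tilde x$. It preserves all bits at faulty nodes and the value of the term at every other node. Hence it preserves all selected node entries. The site entries agree by construction. □

**Lemma 19** *For an independent uniform $y$, the word $\mathrm{Sim}(\sigma,H,y)$ lies in $L(p_m)$ with probability $2^{-\Omega(m)}$.*

*Proof.* Since $\epsilon\notin L(p_m)$, suppose that Step 1 succeeds, and let $w$ be the returned word.

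We first show that $\#$ is unlikely to have an unintended occurrence in $w$. The selected entries are independent of $\#$. By Markov's inequality, their total length is at most $2^{m/4}$ with probability $1-2^{-\Omega(m)}$. An occurrence at a fixed unintended position equates every letter of $\#$ with a fixed letter or with the letter at another position of $\#$. This leaves at most $m/2$ letters free, so it has probability at most $2^{-m/2}$. A union bound excludes all such occurrences, except with probability $2^{-\Omega(m)}$.

Suppose that there is none, that the statements of Lemma 17 hold, and that $\theta(p_m)=w$. Then $\theta$ maps every block to its selected entry. At non-faulty nodes and sites, this entry certifies the value of the term.

In particular, if $e$ belongs to a non-faulty node or site, then $\theta$ maps its cards to the distinct tuples $c_e^0,c_e^1$ in some order. This order defines a bit $\alpha'_e$. Put $\alpha'_e=0$ on all other edges. The parity terms show that $\alpha'+\tilde\alpha$ satisfies every non-faulty node. The terms (2) show that the triple of $\alpha'$ at every non-faulty site $j$ lies in $A_j$.

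By Condition 2 of Definition 14, the terminal part of $\alpha'+\tilde\alpha$ agrees outside $J^*$ with an element of $\ker H$. Adding $\tilde x$ to this element gives a vector $x'$ with $Hx'=y$ whose triple at every unspoiled site $j$ lies in $A_j$. The set of vectors with the latter property is determined by $\sigma$ and has size at most
$$8^{\gamma m/100}\prod_j|A_j|\le2^{(s+\gamma/25)m}.$$
By (3), the independent vector $y$ lies in its image under $H$ with probability $2^{-\Omega(m)}$. □

The following lemma is the only step that uses the hardness assumption.

**Lemma 20** *Assume LPN. For an independent uniform $y$, every efficient algorithm distinguishes $(p_m,\mathrm{Sim}(\sigma,H,Hx))$ from $(p_m,\mathrm{Sim}(\sigma,H,y))$ with only negligible advantage.*

*Proof.* Condition on $\sigma$, $\xi$ and $H_1$. The triples at unspoiled sites are then independent and uniform on the sets $A'_j$. If the statements of Lemma 17 hold, $x$ is uniform on at least
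$$2^{(s'-3\gamma/100)m}\ge2^{M_2+\gamma m/5}$$
vectors. By leftover hashing, replacing $H_2x$ with an independent uniform vector $y_2$ changes the joint distribution by $2^{-\Omega(m)}$.

It remains to replace $H_1\xi$ with a uniform vector. Suppose that an efficient algorithm detects this replacement with advantage $m^{-c}$ for infinitely many $m$. Put $n=\lfloor(q-\gamma/50)m\rfloor$. By Lemma 17, Markov's inequality and averaging, for each such large $m$ we can fix $\sigma$ so that

- the table has length $m^{O(1)}$,
- at least $n$ unspoiled sites have a non-constant third bit, and
- the advantage, conditioned on $\sigma$, is at least $m^{-c}/2$.

Select $n$ such sites. Given $\sigma$, the bits $\xi_j$ are independent and have known distributions, and $H_1,H_2$ are still uniform and independent of them. The ratio $M_1/n$ tends to a constant below 1. So, after deleting rows if necessary, Assumption 3 applies to challenges $(H^*,y^*)$ with an $M_1\times n$ matrix $H^*$.

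Given such a challenge, use $H^*$ for the columns of $H_1$ at the selected sites. Draw the other columns, $H_2$ and $y_2$ uniformly. Define $o\in\mathbb F_2^m$ as follows.

- At a selected site with a biased third bit, $o_j$ is the more likely value of that bit.
- At a selected site with a uniform third bit, $o_j$ is a fresh uniform bit.
- At every other site, $o_j$ is drawn from the distribution of $\xi_j$ given $\sigma$.

Run the algorithm on $p_m$ and $\mathrm{Sim}(\sigma,H,(y^*+H_1o,\,y_2))$.

Suppose that $y^*=H^*\xi^*$ for an LPN noise vector $\xi^*$. Adding $\xi^*$ to $o$ at the selected sites produces a vector distributed exactly like $\xi$ given $\sigma$, and $y^*+H_1o$ is its image under $H_1$. If instead $y^*$ is uniform, then $y^*+H_1o$ is uniform and independent of $H$.

With $\sigma$, the templates and suitable random choices hard-wired, this is a polynomial-size circuit with advantage at least $m^{-c}/2$. Since $n=\Theta(m)$, it contradicts Assumption 3. □

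*Proof of Theorem 4.* Statements 1 and 2 were shown in Section 6.2. For uniform $y$, let $w'_m$ be $\mathrm{Sim}(\sigma,H,y)$ if this word is outside $L(p_m)$, and let $w'_m=\epsilon$ otherwise. Then Statement 3 holds. By Lemma 19, this replacement changes the distribution by only $2^{-\Omega(m)}$. Statement 4 now follows from Lemmas 18 and 20. □

## 7 Conclusion

Under LPN, drawing substitutions independently at random does not make the membership problem tractable. This holds for every flexible distribution, even with a bounded number of occurrences per variable, and even if a sound test is only asked to accept an inverse-polynomial fraction of the generated words. The underlying reason is unconditional: concatenating random words can conceal an order while certifying everything else.

The result has clear limits. The constant $k$ is enormous and depends on the distribution, and the hard patterns contain constants and are specially designed. We do not know whether likely words remain hard for patterns with two occurrences per variable, for terminal-free patterns, or for distributions whose word lengths grow with the pattern.

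## References

1. D. Aharonov and M. Ben-Or. Fault-tolerant quantum computation with constant error rate. *SIAM J. Comput.*, 38:1207–1282, 2008.
2. P. Ananth, Y. Ishai, and A. Sahai. Private circuits: A modular approach. In *CRYPTO*, 2018.
3. D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.*, 21:46–62, 1980.
4. B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography with constant input locality. *J. Cryptology*, 22:429–469, 2009.
5. A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.
6. B. den Boer. More efficient match-making and satisfiability: The five card trick. In *EUROCRYPT*, 1989.
7. J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.
8. H. Fernau and M.L. Schmid. Pattern matching with variables: A multivariate complexity analysis. *Inform. Comput.*, 242:287–305, 2015.
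9. J.-B. Fischer and J. Stern. An efficient pseudo-random generator provably as secure as syndrome decoding. In *EUROCRYPT*, 1996.
10. G.D. Forney. Codes on graphs: Normal realizations. *IEEE Trans. Inform. Theory*, 47:520–548, 2001.
11. M. Geilke and S. Zilles. Learning relational patterns. In *ALT*, 2011.
12. J. Håstad, R. Impagliazzo, L.A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28:1364–1396, 1999.
13. K. Jansen, D. Nowotka, L. Pirotton, C. Wambsganz, and M. Wiedenhöft. An analysis of decision problems for relational pattern languages under various constraints. arXiv:2512.07476, 2025.
14. T. Jiang, E. Kinber, A. Salomaa, K. Salomaa, and S. Yu. Pattern languages with and without erasing. *Int. J. Comput. Math.*, 50:147–163, 1994.
15. M. Kearns and L. Pitt. A polynomial-time algorithm for learning k-variable pattern languages from examples. In *COLT*, pages 57–71, 1989.
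16. A. Kojevnikov and S.I. Nikolenko. New combinatorial complete one-way functions. In *STACS*, pages 457–466, 2008.
17. F. Manea and M.L. Schmid. Matching patterns with variables. arXiv:1906.06965, 2019.
18. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.
19. D. Reidenbach and M.L. Schmid. Patterns with bounded treewidth. *Inform. Comput.*, 239:87–99, 2014.
20. P. Rossmanith and T. Zeugmann. Stochastic finite learning of the pattern languages. *Mach. Learn.*, 44:67–91, 2001.
21. R.E. Schapire. Pattern languages are not learnable. In *COLT*, pages 122–129, 1990.
22. P.W. Shor. Scheme for reducing decoherence in quantum computer memory. *Phys. Rev. A*, 52:R2493–R2496, 1995.
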